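# A Dichotomy for Bayes Correlated Equilibrium with Given Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the prior and each player's action frequencies in a network game are known, but nothing is known about how actions and states move together. Can one tell whether the data come from equilibrium play under some information structure? We answer this question for every finite family of interaction payoffs on a common finite action set, leaving unrestricted the directed network and the part of each player's payoff that depends only on her action and the state. Two kinds of families admit a test of linear size: those in which each player responds to at most one other player, and those that reduce to binary choice with linear complementarities. For every other family the question is NP-complete, it remains NP-hard with a small constant error tolerance, and some $N$-player games require $2^{\Omega(N/\log N)}$ linear inequalities, even with auxiliary variables. We give corresponding complexity classifications for testing whether information is public, with a fixed number of states, and for symmetric two-player games played on undirected graphs.

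## 1 Introduction

Bayes correlated equilibrium (Bergemann and Morris, 2016) makes it possible to confront a game with data without knowing what the players knew. Its obedience inequalities, however, are written in terms of the joint distribution of actions and states, which is seldom observed. Doval and Eilat (2023) ask what can be tested when only marginal distributions are available. They begin with a single agent, and they show that in a chain of players, each responding to her predecessor, the test splits into one small problem per player. They also give a test for public information when payoffs are not interdependent.

The natural next step is to treat games in which players respond to several others. Consistency is then still a linear feasibility problem, but it has one variable for each action profile and state, so its size is exponential in the number of players. The issue is whether those variables can be replaced by a manageable set of conditions, as they can for a chain.

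This paper settles the issue for network games with finitely many actions. We fix the ways in which a player's payoff may depend on her neighbors' actions. We leave free the network, as well as an additive term that depends on the player's own action and the state. In an empirical model this term holds the covariates and the payoff shock.

Theorem 1 shows that there are two tractable classes and no others. In the first, each player responds to at most one other player. In the second, each player in effect makes a binary choice, and the return to it rises linearly with her neighbors' choices. In both, consistency is characterized by a linear system whose size is proportional to the number of players. When actions are binary and the state shifts all incentives in the same direction, the second class needs just one explicit inequality per player (Corollary 1).

Outside these classes the problem is NP-complete, and allowing a small fixed error in the data and in the incentives does not help. Moreover, without any assumption from complexity theory, the exponential linear system cannot be substantially shortened. This applies to entry games, to weakest-link games, and to linear peer effects with three effort levels. Thus neither binary actions nor strategic complementarity is enough for tractability, and neither are the two together.

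Section 4 applies the method to two further questions. Theorem 2 shows that, with a fixed number of states, testing for public information takes polynomial time in the first class and is NP-hard for every other family. Theorem 3 classifies the symmetric two-player games played along the edges of an undirected graph. There, zero-sum games form an additional tractable class under complete information, but the nontrivial ones become NP-complete with two states.

**Related literature.** The closest result is Proposition 2 of Doval and Eilat (2023), which treats a version of the ring games of Kneeland (2015). Doval, Eilat, Liu, and Zhou (2025) develop the single-agent theory and apply it to simple games. Our proofs do not use the single-agent characterizations in either paper. Miyashita and Ui (2025) characterize feasible covariances in quadratic games with Gaussian states, which lie outside our finite model.

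Papadimitriou and Roughgarden (2008) show that a correlated equilibrium of a graphical or polymatrix game is easy to find, while an optimal one is NP-hard to find; see also Jiang and Leyton-Brown (2011) and Barman and Ligett (2015). Those reductions choose payoffs to suit the proof. Here the interaction payoffs are given, and every family must be classified. In a similar spirit to our negative results, Gopalan, Nisan, and Roughgarden (2018) use complexity to limit extensions of the theorem of Border (1991). Dughmi and Xu (2017) prove hardness of optimal public persuasion without externalities when there are many states.

The form of Theorem 1 is suggested by dichotomies for constraint satisfaction, in particular that of Kolmogorov and Živný (2013), where arbitrary unary costs play a role dual to our given marginals. Their theorem does not apply directly, because a player's obedience constraints cannot be imposed or adjusted one at a time. Among our tools, gluing local distributions along a tree is standard (Kakade, Kearns, Langford, and Ortiz, 2003). Threshold recommendations in binary linear network games appear in Candogan and Drakopoulos (2020). Encoding NP-complete problems in the probabilities of pairs of events goes back to Pitowsky (1991).

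## 2 Model

**Network games.** There are $N$ players with a common finite action set $A$, a finite set of states $\Theta$, and a common prior $\mu_0\in\Delta(\Theta)$. An *interaction* is a function $f:A\times A^k\to\mathbb Q$. We call its last $k$ arguments *slots*.

Fix a finite family $\mathcal F$ of interactions, possibly with different numbers of slots. In an *$\mathcal F$-game*, player $i$'s payoff is

$$u_i(a,\theta)=f_i(a_i;a_{j_1},\dots,a_{j_k})+c_i(a_i,\theta).$$

Here $f_i\in\mathcal F$, the *neighbors* $j_1,\dots,j_k$ are distinct players other than $i$, and the *private term* $c_i$ is arbitrary. A player may also have no neighbors, in which case her payoff is $c_i$. The neighbor relation need not be symmetric.

**Consistency.** A distribution $\pi\in\Delta(A^N\times\Theta)$ is *obedient* if, for all $i$, $a_i$ and $a_i'$,

$$\sum_{a_{-i},\theta}\pi(a_i,a_{-i},\theta)\,[u_i(a_i,a_{-i},\theta)-u_i(a_i',a_{-i},\theta)]\ge 0.\tag{O}$$

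The data consist of the prior and a profile $\nu=(\nu_1,\dots,\nu_N)$ of action distributions.

**Definition 1 (Consistency).** The data $(\mu_0,\nu)$ are *consistent* if some obedient $\pi$ has these marginals. They are *$\varepsilon$-consistent* if some $\pi$ has state marginal $\mu_0$, matches every $\nu_i(a)$ to within $\varepsilon$, and satisfies (O) with $-\varepsilon$ on the right.

Consistency is what Doval and Eilat (2023) call M-BCE-consistency. In computational statements, $A$ and $\mathcal F$ are fixed. The rest of the game and the data are the input, and all numbers are rational.

**Two classes of interactions.** Two interactions are *equivalent* if they differ by a function of the player's own action plus a function of her neighbors' actions. The first can be absorbed in $c_i$, and the second does not affect (O).

**Definition 2 (Ring-like and threshold families).** The family $\mathcal F$ is *ring-like* if each member is equivalent to an interaction that depends on at most one slot. It is a *threshold family* if there is a single map $x:A\to\{0,1\}$ such that each member is equivalent to

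$$x(a)\sum_{j=1}^k g_j\,x(b_j)\qquad\text{for some }g_1,\dots,g_k\ge0.$$

## 3 The multi-agent case

The constants in the following theorem depend only on $A$ and $\mathcal F$.

**Theorem 1 (Dichotomy).** *Let $\mathcal F$ be a finite family of interactions.*

1. *Suppose $\mathcal F$ is ring-like or a threshold family. In every $\mathcal F$-game, the set of consistent data is the projection of a polyhedron defined by $O(N|\Theta|)$ linear constraints, and consistency can be decided in polynomial time.*

2. *Suppose $\mathcal F$ is neither. The following hold even for $\mathcal F$-games with one state, no directed cycle, and private terms drawn from a fixed finite list.*

   *(a) Deciding consistency is NP-complete.*

   *(b) For some $\varepsilon>0$, it is NP-hard to distinguish consistent data from data that are not $\varepsilon$-consistent.*

   *(c) For some $\kappa>0$ and infinitely many $N$, there is an $N$-player game whose set of consistent $\nu$ is not the projection of any polyhedron defined by fewer than $2^{\kappa N/\log N}$ inequalities.*

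The proof is completed in Appendix A. Definition 1 itself gives a description with $2^{O(N)}$ inequalities, so the exponent in part 2(c) is optimal up to the logarithm. Each of the following interactions, taken alone, falls under part 2.

| Game | Actions | Interaction |
|---|---|---|
| Entry | $\{0,1\}$ | $-a(b_1+b_2)$ |
| Weakest link | $\{0,1\}$ | $a\min\{b_1,b_2\}$ |
| Best-shot public good | $\{0,1\}$ | $\max\{a,b_1,b_2\}$ |
| Linear peer effects | $\{0,1,2\}$ | $a(b_1+b_2)$ |
| Choice among three standards | $\{0,1,2\}$ | $\mathbf 1\{a=b_1\}+\mathbf 1\{a=b_2\}$ |

**Remark 1 (Scope).** The theorem classifies interactions when networks and private terms are unrestricted. A family covered by part 2 may still be tractable on special networks. Interactions that themselves depend on the state are outside the model.

### 3.1 The two tractable classes

In both classes we may write $u_i=\sum_jM_{ij}(a_i,a_j)+c_i(a_i,\theta)$, where $j$ ranges over the neighbors that matter to $i$.

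The *pairwise system* has an unknown $\pi_i\in\Delta(A\times\Theta)$ for each player and an unknown $\pi_{ij}\in\Delta(A\times A\times\Theta)$ for each neighbor $j$ of $i$. It requires that $\pi_i$ have marginals $\nu_i$ and $\mu_0$, that $\pi_{ij}$ have marginals $\pi_i$ and $\pi_j$, and that for all $i,a,a'$,

$$\sum_{j,b,\theta}\pi_{ij}(a,b,\theta)[M_{ij}(a,b)-M_{ij}(a',b)]+\sum_\theta\pi_i(a,\theta)[c_i(a,\theta)-c_i(a',\theta)]\ge0.\tag{P}$$

The system does not ask that the $\pi_{ij}$ come from one joint distribution, or even that $\pi_{ij}$ agree with $\pi_{ji}$.

When each player has at most one neighbor, each connected component of the network contains either one directed cycle or one player without a neighbor. Its *root* $r$ is a chosen player on the cycle in the first case, and the player without a neighbor in the second.

**Proposition 1 (Pairwise tests).**

1. *Suppose $M_{ij}(a,b)=g_{ij}x(a)x(b)$, with $x:A\to\{0,1\}$ and all $g_{ij}\ge0$. Whatever the number of neighbors, the data are consistent if and only if the pairwise system has a solution.*

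2. *Suppose each player has at most one neighbor. The data are consistent if and only if, in each component, the pairwise system has a solution with the enlarged state $\omega=(\theta,a_r)$. The law of $\omega$ is an unknown with marginal $\mu_0$ on $\Theta$, and under $\pi_r$ the root must play the action recorded in $\omega$.*

*Proof.* In both parts, necessity follows by taking marginals of an obedient distribution.

*Sufficiency in part 1.* For each $i$, form a *local law* by drawing $(a_i,\theta)$ from $\pi_i$ and then drawing her neighbors' actions conditionally independently according to the $\pi_{ij}$. By (P), player $i$ is obedient under her local law.

Let $p_j(\theta)$ be the probability under $\pi_j$ that $x(a_j)=1$ given $\theta$. Draw $\theta$ from $\mu_0$, draw an independent uniform $U$ on $[0,1]$, and set $X_j=\mathbf 1\{U\le p_j(\theta)\}$. We will choose actions with $x(a_j)=X_j$ for all $j$.

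Fix $i$, $\theta$ and $\xi\in\{0,1\}$, where $(\theta,X_i=\xi)$ has positive probability. Let $Z$ have the distribution of $\sum_jg_{ij}\mathbf 1\{x(a_j)=\xi\}$ under the local law, given $\theta$ and $x(a_i)=\xi$. Let $Z'$ have the distribution of $\sum_jg_{ij}\mathbf 1\{X_j=\xi\}$ given $\theta$ and $X_i=\xi$.

Put $q_j=\Pr(X_j=\xi\mid\theta,X_i=\xi)$. Given $\theta$, the events $\{X_j=\xi\}$ are nested, so they overlap as much as their probabilities allow. Hence $q_j$ is at least the corresponding conditional probability under the local law. For every real $t$,

$$\mathbb E(Z-t)^+\le\max_{0\le\beta\le1}\Big[\sum_jg_{ij}\min\{\beta,q_j\}-t\beta\Big]\le\mathbb E(Z'-t)^+.$$

For the first inequality, take $\beta=\Pr(Z>t)$. For the second, integrate $Z'-t$ over an event of conditional probability $\beta$ that is nested with all the events $\{X_j=\xi\}$.

By Strassen (1965), these inequalities imply that $Z$ and $Z'$ can be coupled so that $\mathbb E[Z'\mid Z]\ge Z$. Given the realized $Z'$, draw $Z$ from this coupling. Then draw $a_i$ from the local law conditional on $(\theta,\xi,Z)$. Do this independently for each player.

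Now $(a_i,\theta)$ has law $\pi_i$ and $x(a_i)=X_i$. Given $(a_i,\theta)$, the expected weight of the neighbors who share $i$'s value of $x$ is at least what it was under her local law. A deviation that changes $x(a_i)$ is therefore no more profitable than before. A deviation that preserves $x(a_i)$ affects only the private term. Thus every player is obedient.

*Sufficiency in part 2.* Draw $\theta$, and treat the components independently given $\theta$. In a component, first draw $\omega$, which fixes the root's action. Then move outward from the root, drawing the action of each player $i$ from $\pi_{ij}$ conditional on $\omega$ and on the action of her neighbor $j$. By induction, $(a_i,a_j,\omega)$ has law $\pi_{ij}$ for every $i\ne r$. If the root has a neighbor $j$, then $(a_r,a_j,\omega)$ is a function of $(a_j,\omega)$, so it has law $\pi_{rj}$. Hence (P) implies (O). ∎

**Corollary 1 (One inequality per player).** *Let $A=\{0,1\}$, $\Theta\subset\mathbb R$, and $u_i=a_i\big(w_i(\theta)+\sum_jg_{ij}a_j\big)$, where all $g_{ij}\ge0$ and all $w_i$ are nondecreasing. Let $p_i=\nu_i(1)$, let $Q$ be the quantile function of $\mu_0$, and put $T_i(p)=\int_0^pw_i(Q(1-s))\,ds$. The data are consistent if and only if, for every $i$,*

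$$T_i(p_i)+\sum_jg_{ij}\min\{p_i,p_j\}\ \ge\ \max\Big\{0,\ T_i(1)+\sum_jg_{ij}p_j\Big\}.$$

*Proof.* Write $D_i=w_i(\theta)+\sum_jg_{ij}a_j$. Obedience says that $\mathbb E[a_iD_i]\ge\max\{0,\mathbb ED_i\}$, and the latter is the right side. The left side is an upper bound on $\mathbb E[a_iD_i]$ given the marginals. It is attained for all players at once by $\theta=Q(1-U)$ and $a_j=\mathbf 1\{U\le p_j\}$. ∎

### 3.2 All other families

For every remaining family, we show that obedience and marginals can express the same system of conditions on events.

Given a graph $\Gamma$, consider an event $K$ and an event $E_{v,c}$ for each vertex $v$ and color $c\in\mathbb Z_3$. Two of the latter events *conflict* if they have the same vertex, or if they have the same color and adjacent vertices. The *event system* of $\Gamma$ is

$$\Pr(K)=\tfrac14,\qquad\Pr(E_{v,c})=\tfrac12,\qquad K\subseteq E_{v,c},\tag{1}$$

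$$\Pr(E\cap E')\le\tfrac14\quad\text{whenever $E$ and $E'$ conflict.}\tag{2}$$

Inclusions are understood up to null sets. Call an outcome outside $K$ *proper* if it lies in exactly one $E_{v,c}$ for each $v$ and the resulting coloring of $\Gamma$ is proper.

**Lemma 1.** *If $\Gamma$ is 3-colorable, its event system has a solution on four equally likely points with equality in (2). Conversely, suppose (1) holds and (2) holds with $\frac14+\eta$ on the right, where $\eta\ge0$. Then the outcomes outside $K$ that are not proper have probability at most $2C\eta$, where $C$ is the number of conflicting pairs. In particular, $\Gamma$ is 3-colorable if $2C\eta<\frac34$.*

*Proof.* Given a proper coloring $\chi$, take the points $\{*\}\cup\mathbb Z_3$, with $K=\{*\}$ and $E_{v,c}=\{*,c-\chi(v)\}$.

Conversely, each conflicting pair overlaps outside $K$ with probability at most $\eta$. For each $v$, the three sets $E_{v,c}\setminus K$ have probability $\frac14$ each. They therefore cover the complement of $K$ except for probability at most $3\eta$. Summing these bounds gives at most $2C\eta$, since each vertex accounts for three conflicting pairs. ∎

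To represent events by players, call an ordered pair $(s,t)$ of distinct actions a *code*. A player *carries* $E$ in this code if she plays $s$ on $E$ and $t$ otherwise. Prescribing her marginal prescribes $\Pr(E)$. A *source* is a player with no neighbors and zero payoff.

A *gadget* adds a bounded number of players, with specified payoffs and marginals, to some given sources without creating a directed cycle. It *enforces* a condition if obedience and the prescribed marginals imply the condition. It *admits* a condition if, whenever the sources satisfy it, the added players can be assigned obedient actions that have the prescribed marginals and are functions of the sources' actions.

**Lemma 2.** *Suppose $\mathcal F$ is neither ring-like nor a threshold family. There are two codes, called left and right, and one-state gadgets with the following properties.*

1. *Let sources carry $E$ in the left code and $E'$ in the right code, with prescribed probabilities $\Pr(E)\le\Pr(E')$. A gadget enforces and admits $E\subseteq E'$.*

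2. *Let $E$ and $E'$ have probability $\frac12$, and let each be carried by sources in both codes. A gadget enforces $\Pr(E\cap E')\le\frac14$ and admits $\Pr(E\cap E')=\frac14$.*

The second gadget explains why complementarity does not suffice. Consider linear peer effects with actions $0,1,2$. Suppose a player's neighbor is high half of the time, and at that belief the player is indifferent among all three actions. If she is seen to use actions $1$ and $2$ but never $0$, then after each recommendation she must assign probability at least $\frac12$ to a high neighbor. Her beliefs average to $\frac12$, so her action is independent of her neighbor's. The unused action thus puts an upper bound on correlation. In a threshold game, by contrast, more agreement never hurts obedience.

## 4 Applications

### 4.1 Testing for public information

After a public signal, the players share a belief $\mu$ and play a Nash equilibrium of the game whose payoffs are averaged under $\mu$.

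**Definition 3 (Public consistency).** The data $(\mu_0,\nu)$ are *publicly consistent* if they are a convex combination of pairs $(\mu,\alpha)$, where $\alpha\in\Delta(A)^N$ is a possibly mixed Nash equilibrium at belief $\mu$.

**Theorem 2 (Public information).** *Let $\mathcal F$ be a finite family. If $\mathcal F$ is ring-like, then for each fixed number of states, public consistency in $\mathcal F$-games can be decided in polynomial time. Otherwise it is NP-hard, even with one state.*

In the games of Corollary 1, therefore, $N$ inequalities decide whether some information structure explains the data. Deciding whether a public one does is NP-hard.

### 4.2 Local interaction games

Many models use reciprocal links. In a *local interaction game* with matrix $M:A\times A\to\mathbb Q$, the players are the vertices of an arbitrary undirected graph, and

$$u_i(a,\theta)=\sum_{j\text{ adjacent to }i}M(a_i,a_j)+c_i(a_i,\theta).$$

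Private terms are again arbitrary. Call $M$ a *binary coordination* matrix if it is equivalent to $g\,x(a)x(b)$ for some $x:A\to\{0,1\}$ and $g\ge0$. Call it *zero-sum* if it is equivalent to a skew-symmetric matrix.

**Theorem 3 (Undirected networks).** *Fix $M$, and consider the problem of deciding consistency in local interaction games with matrix $M$.*

1. *If $M$ is a binary coordination matrix, the problem is solvable in polynomial time, with any number of states.*
2. *If $M$ is zero-sum and not a binary coordination matrix, the problem is solvable in polynomial time with one state and is NP-complete with two states.*
3. *For every other $M$, the problem is NP-complete with one state.*

The one-state claim in part 2 comes from the equilibrium collapse theorem of Cai, Candogan, Daskalakis, and Papadimitriou (2016): in these games the consistent marginals are the Nash equilibria. Theorem 3 shows that, unless P = NP, no efficient test survives the introduction of a binary state.

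## A Omitted proofs

### A.1 Preliminaries

A private term can *exclude* actions by making them strictly worse than all remaining ones. It can also add any constants to the payoffs of the remaining actions. Unused slots are always filled by new sources whose marginals are concentrated on a single action.

**Detectors.** Leave a player two actions $a,a'$, and let $\delta$ be the payoff of $a$ minus that of $a'$. Choose her private term so that the maximum of $\delta$, over the product of her neighbors' prescribed supports, is zero. She is then obedient if and only if she plays $a$ only where $\delta$ is maximal. We call her a *detector*, and we call the prescribed probability of $a$ her *rate*.

**Observation 1.** *If two partitions of $A$ each have at least two cells, some pair of actions is separated by both.*

Indeed, take $a,b$ separated by the first partition. If the second does not separate them, take $c$ outside their common cell in the second. The first partition separates $c$ from $a$ or from $b$. We often apply this to the level sets of two nonconstant functions.

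A *difference* of an interaction $f$ is a function $f(a;\cdot)-f(a';\cdot)$. Call $\mathcal F$ *additive* if every difference of every member is a sum of functions of single slots.

**Lemma 3.** *Suppose $\mathcal F$ is not ring-like. One can choose a difference, restrict two slots to codes, and fix the other slots, so as to obtain a function*

$$\delta(y,z)=\beta_0+\beta_1y+\beta_2z+\beta_3yz\quad\text{on }\{0,1\}^2$$

*that depends on both arguments. If $\mathcal F$ is not additive, one can have $\beta_3\ne0$. In addition, the set $W$ of maximizers of $\delta$ can be taken to have the following property: for given $\Pr(E)$ and $\Pr(E')$, the probability that $(\mathbf 1_E,\mathbf 1_{E'})\in W$ is a nonconstant affine function of $\Pr(E\cap E')$.*

*Proof.* A function on a product set is additive if all its mixed second differences vanish. So if $\mathcal F$ is not additive, some restriction has $\beta_3\neq0$.

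Suppose $\mathcal F$ is additive. Since it is not ring-like, some $f$ has two slots each of which affects some difference. For each of these slots, partition $A$ by grouping $a$ with $a'$ when their difference does not depend on that slot. Observation 1 gives a difference that depends on both slots. With the other slots fixed, it has the form $\varphi(b_1)+\psi(b_2)$, with $\varphi$ and $\psi$ nonconstant. Choose codes on which they are nonconstant.

The maximizers and the minimizers of $\delta$ cannot both form sides of the square. They would be opposite sides, and $\delta$ would depend on only one argument. Exchanging $a$ and $a'$ if needed, assume $W$ is not a side.

The probabilities of $(1,1)$ and $(0,0)$ have slope $1$ in $\Pr(E\cap E')$, and those of the other two corners have slope $-1$. Over a nonempty proper subset of the square, these slopes cancel only if the subset is a side. ∎

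The codes in Lemma 3 are the left and right codes.

If $\mathcal F$ is additive, each member is equivalent to a sum $\sum_jM_j(a,b_j)$. Call these matrices *links*. The *slope* of a link $M$ along a code $(s,t)$ is the function $v(a)=M(a,s)-M(a,t)$. The pair $\{s,t\}$ is *visible* if some link has a nonconstant slope along it.

**Lemma 4.** *For a set of links with at least one visible pair, one of the following holds.*

*(i) There are a slope $v$, a visible pair $\{a,a'\}$, and an action $a''$ with $v(a'')<\min\{v(a),v(a')\}$.*

*(ii) There is a nonconstant $x:A\to\{0,1\}$ such that every link $M$ is equivalent to $g_M\,x(a)x(b)$ for some real $g_M$.*

*Proof.* Slopes add along a sequence of actions, so invisibility is an equivalence relation. It has at least two classes, and hence every action belongs to a visible pair.

Suppose (i) fails, and let $v$ be any nonconstant slope. Since $-v$ is also a slope, every visible pair consists of a minimizer and a maximizer of $v$. Thus $v$ takes exactly two values, and neither level set contains a visible pair. It follows that there are exactly two classes, and that they are the level sets of every nonconstant slope.

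Let $x$ be the indicator of one class, and pick $b_0,b_1$ with $x(b_0)=0$ and $x(b_1)=1$. For any link, $M(\cdot,b_1)-M(\cdot,b_0)$ equals $g_Mx(\cdot)$ plus a constant, for some $g_M$. Also, $M(\cdot,b)$ differs from $M(\cdot,b_{x(b)})$ by a constant. This gives (ii). ∎

### A.2 Proof of Lemma 2

**The nonadditive case.** Take $\delta$ from Lemma 3 with $\beta_3\ne0$, and let $a,a'$ be the actions it compares. Add a player with the left source of $E$ and the right source of $E'$ in the two slots. Exclude all her actions but $a$ and $a'$, and prescribe that she always plays $a$.

Since $\Pr(E)$ and $\Pr(E')$ are prescribed, her obedience is equivalent to a lower bound on $\beta_3\Pr(E\cap E')$. Her private term sets this bound freely. Prescribing $a'$ instead gives an upper bound. We can therefore impose either $\Pr(E\cap E')\ge\Pr(E)$ or $\Pr(E\cap E')\le\frac14$, which proves both parts.

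**The additive case, part 1.** Use the difference $\varphi(b_1)+\psi(b_2)$ from Lemma 3. Order the left and right codes so that $\varphi$ and $\psi$, respectively, are larger at the first action. A detector observing the two sources can play her action $a$ only on $E\cap E'$. Giving her rate $\Pr(E)$ enforces and admits $E\subseteq E'$.

**The additive case, part 2.** We first show how to *tie* a player $i$, whose marginal is uniform on a visible pair $\{s,t\}$, to an event $E$ of probability $\frac12$.

Choose a link with a nonconstant slope along $(s,t)$. By Observation 1, some pair of actions is separated both by this slope and by $\varphi$. Add a detector with that pair of actions and rate $\frac12$, observing $i$ through the link. Her action is forced to be a one-to-one function of $i$'s action.

Now add a second detector with difference $\varphi+\psi$ and rate $\frac12$. She has the first detector in the left slot and the right source of $E$ in the right slot. Together the two detectors enforce and admit that $i$ carries $E$ in one of the codes $(s,t)$ and $(t,s)$. Which code it is depends only on the choices just made.

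Next apply Lemma 4 to the links of $\mathcal F$.

In case (i), let $v$ be the slope of a link $M$ along $(s,t)$. Add a source $y$, uniform on $\{s,t\}$. Add a *tester* who observes $y$ through $M$ and is uniform on $\{a,a'\}$. Leave her the actions $a,a',a''$, and make her indifferent among them when $y$ is uniform.

After either recommendation, deviating to $a''$ is unprofitable only if $y$ plays $s$ with conditional probability at least $\frac12$. These two conditional probabilities average to $\frac12$. Hence obedience forces the tester's action to be independent of $y$'s. Conversely, independence makes her obedient. Tie $y$ to $E$ and the tester to $E'$. The result enforces and admits $\Pr(E\cap E')=\frac14$.

In case (ii), some link has $g_M<0$, because $\mathcal F$ is not a threshold family. Choose $s,t$ with $x(s)=1$ and $x(t)=0$. Let $y$ and the tester both be uniform on $\{s,t\}$. The tester observes $y$ through $M$, has only these two actions, and is indifferent between them when $y$ is uniform.

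She is obedient exactly when the values of $x$ at her action and at $y$'s action have nonpositive covariance. Tie $y$ to $E$ and the tester to $E'$ by identical constructions, so that both carry their events in the same code. The result enforces and admits $\Pr(E\cap E')\le\frac14$. ∎

### A.3 Proof of Theorem 1

Part 1 follows from Proposition 1. For fixed $\mathcal F$, its systems have $O(N|\Theta|)$ variables and constraints, and they are jointly linear in the unknowns and the data.

**Part 2(a).** Apart from nonnegativity, Definition 1 imposes polynomially many linear constraints. If they are feasible, a basic solution has polynomial support and polynomial bit length. So the problem is in NP.

Given a graph $\Gamma$, create a left and a right source for each event of its event system, with the probabilities in (1). Use the first gadget of Lemma 2 to make the two sources carry the same event, and again to impose each inclusion in (1). Use the second gadget for each conflicting pair. Call the resulting game and data $G(\Gamma)$.

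Its size is linear in that of $\Gamma$, it has no directed cycle, and its private terms come from a fixed finite list. By Lemmas 1 and 2, the data are consistent if and only if $\Gamma$ is 3-colorable.

**Part 2(b).** Petrank (1994) shows that, for some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

For an arbitrary action profile in $G(\Gamma)$, say that an event occurs if its left source plays the first action of the left code. Color each vertex $v$ by the least $c$ for which $E_{v,c}$ occurs, or by $0$ if there is none.

First let $\Gamma$ be a single edge. By Lemma 1, under any exact solution there is probability zero that $K$ fails and the edge is monochromatic. By compactness, there is $\varepsilon\in(0,\frac14)$ such that this probability is at most $\gamma/4$ under any distribution that establishes $\varepsilon$-consistency.

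For general $\Gamma$, each edge determines a copy of the single-edge game inside $G(\Gamma)$, and this copy contains all neighbors of its players. So the same bound holds for every edge. Since $K$ fails with probability at least $\frac12$, the expected fraction of monochromatic edges given that $K$ fails is at most $\gamma/2$. Thus $\varepsilon$-consistency implies that some coloring leaves less than a fraction $\gamma$ of the edges monochromatic.

**Part 2(c).** The independent set polytope of a graph is the convex hull of the indicator vectors of its independent sets. Göös, Jain, and Watson (2018) construct bounded-degree graphs $H$ on $n$ vertices, for arbitrarily large $n$, such that any polyhedron with this polytope as an affine image needs $2^{\Omega(n/\log n)}$ inequalities. Adding equations does not add inequalities. It therefore suffices to obtain this polytope as an affine image of an affine section of the consistent set of a game with $\Theta(n)$ players.

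Build $\Gamma$ from the vertices of $H$, without their edges, and one further vertex $o$. For each edge $vw$ of $H$, add a triangle and join its three vertices to $v$, $w$ and $o$, respectively. A coloring of $v,w,o$ extends properly to the triangle if and only if these three colors are not all equal. Hence, as $\chi$ ranges over the proper colorings of $\Gamma$, the set $\{v\in V(H):\chi(v)=\chi(o)\}$ ranges over exactly the independent sets of $H$.

For each $v\in V(H)$ and $c\in\mathbb Z_3$, add to $G(\Gamma)$ a detector for the set $W$ of Lemma 3. She observes the left source of $E_{o,0}$ and the right source of $E_{v,c}$. Fix all the old marginals, and let the new rates $r_{v,c}$ vary.

Write $q_{v,c}=\Pr(E_{o,0}\cap E_{v,c})$. Obedience implies $r_{v,c}\le\ell(q_{v,c})$, where $\ell$ is a fixed nonconstant affine function. By Lemma 1, $\sum_cq_{v,c}=1$. Consider the section defined by the further equations

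$$\sum_c r_{v,c}=3\,\ell(1/3)\qquad\text{for all }v\in V(H).$$

On this section $r_{v,c}=\ell(q_{v,c})$, so the vector $(4q_{v,0}-1)_v$ is an affine function of the marginals.

Its $v$-th coordinate is the probability that $v$ has color $0$, conditional on $E_{o,0}\setminus K$. So the vector lies in the independent set polytope. Conversely, the four-point solutions of Lemma 1, with each new detector playing her action $a$ exactly on $W$, produce the indicator vector of every independent set. The section is convex, so its image is the whole polytope. ∎

### A.4 Proof of Theorem 2

**Hardness.** Suppose $\mathcal F$ is not ring-like, and take $\delta$ and $W$ from Lemma 3. Create a left and a right source for each event of the event system of $\Gamma$, with the probabilities in (1).

We first force the sources to play pure actions after every public signal. For each source, fix the other argument of $\delta$ at a value for which $\delta$ depends on the source's action. Add a detector who observes the source through this difference. Let $s$ be the source's action that maximizes the difference, and let the detector's rate equal the prescribed probability of $s$.

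In a Nash equilibrium, the detector can play her action $a$ with positive probability only if the source plays $s$ for sure. Since the two probabilities have the same average, the source plays $s$ with probability zero or one after every signal of positive probability.

Now let a left source carry $E$ and a right source carry $E'$. Add a two-action player who observes both through $\delta$. Choose her private term so that $a$ is strictly optimal on $W$ and $a'$ is strictly optimal elsewhere. By Lemma 3, her marginal determines $\Pr(E\cap E')$.

Use such players to equate the two copies of each event, to impose the inclusions in (1), and to impose equality in (2). By Lemma 1, public consistency implies that $\Gamma$ is 3-colorable. Conversely, the four-point solution gives four public signals, each followed by a pure Nash equilibrium.

**Ring-like families.** We may assume that each player has at most one neighbor. For each $i$, collect the following linear functions of $(\mu,\alpha_i)$:

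- the coordinates of $\mu$ and $\alpha_i$;
- the expected payoff differences of each player whose neighbor is $i$;
- player $i$'s own expected payoff differences, if she has no neighbor.

A *flat* of $i$ is the common zero set of some of these functions, within the affine space where $\mu$ and $\alpha_i$ each sum to one. This space has fixed dimension, so all flats can be listed in polynomial time.

For each profile of sets $S_i\subseteq A$, require that $\alpha_i$ be supported on $S_i$ and that every action in $S_i$ be optimal for $i$. This defines a polytope, and the set of equilibrium pairs $(\mu,\alpha)$ is the union of these polytopes. So Definition 3 needs only their vertices.

At a vertex $(\mu,\alpha)$, let $\Lambda_i$ be the smallest flat of $i$ containing $(\mu,\alpha_i)$. A vertex is determined by its binding constraints, so it is the only point satisfying $(\mu,\alpha_i)\in\Lambda_i$ for all $i$. Each $\alpha_i$ appears in only one of these conditions. Hence $\mu$ is the only common point of the projections of the $\Lambda_i$ on the belief coordinates, and $\alpha_i$ is determined by $\Lambda_i$ and $\mu$.

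At most $|\Theta|-1$ of these projections already determine $\mu$. We can therefore list polynomially many candidate beliefs and, for each belief and player, polynomially many candidate mixed actions.

Now apply the construction of Proposition 1(2), with candidate beliefs as states and candidate mixed actions as actions. The law of the belief is an unknown shared by all components. Replace (P) by the requirement that a candidate has probability zero wherever it is not a best response. Replace the prescribed marginals by the requirement that $\mu$ and $\alpha_i$ average to $\mu_0$ and $\nu_i$. The same gluing argument shows that this linear system, which has polynomial size, is feasible exactly when the data are publicly consistent. ∎

### A.5 Proof of Theorem 3

Part 1 follows from Proposition 1(1). Membership in NP follows as in Section A.3.

**Zero-sum games with one state.** We repeat the argument of Cai et al. (2016). We may take $M$ skew-symmetric, so that the expected sum of payoffs depends only on $\nu$. Under an obedient distribution, each player earns at least her best-response payoff against the marginals of the others. That is at least her payoff under the product distribution. The sums of payoffs agree, so all these inequalities bind and $\nu$ is a Nash equilibrium. Conversely, every Nash equilibrium is consistent, and the Nash conditions can be checked in polynomial time.

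**The reduction.** Suppose $M$ is not a binary coordination matrix. Apply Lemma 4 to the single link $M$. In case (i), let $\sigma=(s,t)$ be the code of the slope $v$. In case (ii) we have $g_M<0$; take $\sigma=(s,t)$ with $x(s)=1$ and $x(t)=0$, and set $\{a,a'\}=\{s,t\}$.

Given $\Gamma$, create one *carrier* for each event, using code $\sigma$ and the probabilities in (1). Impose each inclusion $K\subseteq E$ by a detector of rate $\frac14$ who is adjacent to the two carriers and whose difference is maximal only at $(s,s)$.

Two players who are uniform on visible pairs can be tied by a single detector of rate $\frac12$ adjacent to both. Her two actions are chosen, by Observation 1, to be separated by both slopes. She forces each player's action to be a one-to-one function of the other's. If the two pairs coincide, she forces the actions to be equal. Detectors will receive no further neighbors.

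For each conflicting pair $E,E'$, add $m$ players who are uniform on $\{s,t\}$, and tie each to the carrier of $E$. Call them the *copies*. Add a tester who is uniform on $\{a,a'\}$ and adjacent to all $m$ copies, and tie her to the carrier of $E'$.

If $\Gamma$ is 3-colorable, the four-point solution specifies an action for every player. We call this the *intended* distribution. Detectors are obedient under it. Since links are now reciprocal, we must also make the other players obedient.

**Providing incentives.** For each player other than a detector, exclude all actions outside her pair, except that a tester in case (i) keeps $a''$. Once the construction below is complete, choose the constants in her private term so that the payoff difference $D$ between her two actions has mean zero. This mean depends only on the prescribed marginals and the prior. She then gains from neither switch between her two actions if and only if

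$$\operatorname{Cov}\big(\mathbf 1\{\text{she plays the first action}\},D\big)\ge0.\tag{3}$$

Each neighbor contributes a bounded amount to this covariance. Under the intended distribution, the copies contribute zero to their tester's covariance, because $E$ and $E'$ are independent. We now add positive contributions that outweigh the others.

*With two states*, let $\mu_0(1)=\frac14$, and let $K=\{\theta=1\}$ under the intended distribution. Each player concerned carries an event that contains $K$ and has probability $\frac14$ or $\frac12$. In state $1$, give her a bonus $J$ for the action she plays on that event. This adds at least $J/8$ to (3), so a large enough $J$ suffices.

*With one state*, suppose $M$ is not zero-sum. For codes $\rho=(b,b')$ and $\tau=(d,d')$, write

$$[\rho,\tau]=M(b,d)-M(b',d)-M(b,d')+M(b',d').$$

Some code $\tau$ has $[\tau,\tau]\ne0$, since otherwise $M(b,d)-M(b,b)$ would be skew-symmetric.

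Consider a player who carries an event of probability $p$ in code $\lambda=(b,b')$. If $M(b,\cdot)-M(b',\cdot)$ is constant, then (3) holds automatically. Otherwise Observation 1 gives a code $\rho$ with $[\lambda,\rho]\ne0$ and $[\rho,\tau]\ne0$. Attach to the player a tree of depth three, whose successive levels use the pairs of $\rho$, $\tau$ and $\tau$. Private terms in the tree are set as above.

Under the intended distribution, everyone in the tree carries the player's event. Each child uses her code or its reverse, whichever makes her contribution to her parent's covariance positive, and her marginal is prescribed accordingly. This contribution is $p(1-p)\ge\frac3{16}$ times the absolute value of a nonzero bracket. With enough children at each level, the original player and all internal players satisfy (3). A leaf uses the same pair as her parent, so she receives the same positive contribution that she gives, and she also satisfies (3).

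In either construction, the bonus or tree is at most proportional to the player's number of other neighbors. For a tester the copies need not be counted. Hence there is a constant $B$, independent of $m$ and $\Gamma$, that bounds the range of the total contribution of the state and the non-copy neighbors to any payoff difference of a tester.

In case (i), make $a''$ worse than $a$ and $a'$ by $B$ on average. Under the intended distribution the copies are independent of the tester's action, so deviating to $a''$ is unprofitable. Thus the data are consistent whenever $\Gamma$ is 3-colorable. None of these choices depends on the coloring.

**The converse.** Take any obedient distribution with the prescribed marginals. The detectors enforce (1) and all the ties.

In case (i), the tester's constraints against $a''$ give, for each $b\in\{a,a'\}$,

$$m\,\big(v(b)-v(a'')\big)\Big(\Pr(E\mid\text{tester plays }b)-\tfrac12\Big)\ge-2B.$$

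The two conditional probabilities average to $\frac12$, so both are within $O(1/m)$ of $\frac12$. In case (ii), condition (3) gives

$$m\,g_M\operatorname{Cov}(\mathbf 1_E,\mathbf 1_{E'})\ge-B.$$

In both cases $\Pr(E\cap E')\le\frac14+O(1/m)$, with a constant that depends only on $M$. Take $m$ to be a sufficiently large constant multiple of the number of conflicting pairs. The game then has polynomial size, and Lemma 1 shows that $\Gamma$ is 3-colorable. ∎
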